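\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ds}{\Delta^{\star}}
\newcommand{\Dd}{\Delta^{\diamond}}
\newcommand{\Dh}{\hat{\Delta}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\tail}{\Sigma_{\mathrm{tail}}}
\newcommand{\init}{\mathrm{init}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Projection-and-Rounding Approach to\\ Shared Low-Rank Guarantees in Personalized RLHF}
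\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized Reinforcement Learning from Human Feedback (RLHF) must learn a reward model for every user from few comparisons. \citet{liu2025} couple the users through a shared low-rank adaptation and bound the value lost by each user's policy. We give a short proof of this bound for the same algorithm and the same nonlinear rewards, with no additional logarithmic factor. We project a user's estimate onto the true leading subspace and round it to a fixed grid. A single likelihood inequality, applied twice, then controls both the shared subspace and the individual error. Neither uniform concentration nor a concentrability coefficient is needed. The original proof relies on an identifiability inequality that does not follow from its stated assumptions. We state that inequality as a hypothesis and show that the theorem is false if it is omitted.
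\end{abstract}

\section{Introduction}

RLHF aligns a language model by fitting a reward function to pairwise comparisons and optimizing a policy against it \citep{ouyang2022}. When users disagree, one reward function cannot describe them all, yet a single user rarely supplies enough data for a separate model.

To resolve this tension, \citet{liu2025} propose \texttt{P-ShareLoRA}, in which the Low-Rank Adaptation (LoRA) modules \citep{hu2022} of all users share one factor. Their main theorem, the \emph{Individual Expected Value Function Gap} in their Section~4.3, shows that the cost of learning this factor is divided among the users. The main difficulty is to pass from the total error, which a likelihood argument controls, to the error of one user. Their proof does so through Lagrange remainders, comparisons among empirical Gram matrices, a ridge parameter, a tail bound for quadratic forms and a uniform concentration assumption. Its quadratic form is built from the learned factor, which depends on the labels, and this dependence is left untreated.

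In this paper, we replace that analysis by a comparison of three nearby matrices: the user's estimate, a competitor in the learned subspace, and a grid point in the true subspace. Our contributions are as follows.

\begin{itemize}
\item We give a short proof of the individual guarantee (Theorem~\ref{thm:main}), together with the subspace and averaged guarantees that accompany it. The only probabilistic tools are the inequalities of Markov and Hoeffding. Since the grid is deterministic, the dependence of the learned subspace on the data causes no difficulty.

\item We clarify which hypotheses the guarantee needs. Uniform concentration, its sample size threshold and the concentrability coefficient can be dropped. The identifiability inequality used inside the original proof cannot (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Related Works}

\paragraph{Reinforcement Learning from Human Feedback.}
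\citet{zhu2023} analyze pessimistic maximum likelihood for linear rewards, and \citet{zhan2023} treat general reward classes through bracketing numbers. For heterogeneous users, \citet{zhong2024} and \citet{park2024} study shared representations with individual linear heads. The current version of the latter obtains individual guarantees by refitting the heads on held-out comparisons. \citet{kang2026} relates fast rates to user diversity under a reward gap condition. The closest work is \citet{liu2025}, to whom the model, the algorithm and the bounds below are due. We know of no other proof of their theorem.

\paragraph{Shared Low-Rank Structure.}
\citet{du2021} and \citet{tripuraneni2021} first recover a common subspace from pooled data and then analyze one task within it. Like \citet{liu2025}, we keep this plan, and our subspace estimate and choice of competitor are standard in it. \citet{duan2023} and \citet{tian2025} prove worst-task bounds for other estimators when the subspace is only approximately shared.

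\paragraph{Likelihood Bounds on a Grid.}
Lemma~\ref{lem:lik} is the classical Hellinger affinity argument \citep{barron1991,zhang2006}, in a form close to \citet[Theorem~II.3]{brinda2018}. Avoiding a logarithm by summing Gaussian weights over a grid of spacing $n^{-1/2}$ is also known \citep[Corollaries~II.7 and~II.8]{brinda2018}. What we add is the observation that one smoothness inequality carries each block of the joint estimator to such a grid, paying for the change of subspace and for the rounding at once.

\section{Problem Formulation}\label{sec:setup}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\mathrm{op}}$ for the operator norm. Derivatives with respect to a matrix are taken after vectorizing it. A matrix $\Delta\in\R^{d_1\times Nd_2}$ is divided into blocks $\Delta_1,\dots,\Delta_N\in\R^{d_1\times d_2}$, one for each of $N$ users.

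\paragraph{Personalized Reward Functions.}
A policy $\pi$ in a class $\Pi$ generates a trajectory $\tau$ of a finite-horizon Markov decision process, and its value under a reward $r$ is $J(\pi;r)=\E_{\tau\sim\pi}[r(\tau)]$. Rewards $r_\Theta$ are indexed by $\Theta\in\R^{d_1\times d_2}$. User $i$ has a known initialization $\Theta_i^{\init}$, and we write $r_{i,X}=r_{\Theta_i^{\init}+X}$. The true reward is $r_i^\star=r_{i,\Ds_i}$. The matrix $\Ds$ may have any rank.

\begin{assumption}\label{as:smooth}
For all $\Theta$ and $\tau$, we have $\|\nabla r_\Theta(\tau)\|\le L_1$ and $\|\nabla^2r_\Theta(\tau)\|_{\mathrm{op}}\le L_2$.
\end{assumption}

\paragraph{Shared LoRA Modules.}
Adaptations with a common left factor of width $k$ form the compact set
\[
\Sc=\bigl\{\Delta\in\R^{d_1\times Nd_2}:\ \rank(\Delta)\le k,\ \ \|\Delta_i\|\le B\text{ for all }i\in[N]\bigr\}.
\]
Let $U\in\R^{d_1\times k}$ hold $k$ leading left singular vectors of $\Ds$, and put $P=UU^\top$. Then $\Dd=P\Ds$ is a best rank-$k$ approximation of $\Ds$. As in the analysis of \citet{liu2025}, we take $\Dd\in\Sc$, which holds whenever $\|\Ds_i\|\le B$ for all $i$. Rewards lie in $[-R,R]$. We need this bound on $r_{i,X}$ only for $X\in K_i$, the convex hull of $\Ds_i$ and the ball $\{\|X\|\le B\}$.

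\paragraph{Preferences and Data.}
A label $o\in\{0,1\}$ records which of two trajectories is preferred. Under $r_{i,X}$ it has the law $p_{i,X}(\cdot\mid\tau_0,\tau_1)$ given by
\[
p_{i,X}(1\mid\tau_0,\tau_1)=\Phi\bigl(r_{i,X}(\tau_0)-r_{i,X}(\tau_1)\bigr),
\]
and we write $p_i^\star=p_{i,\Ds_i}$. The link $\Phi$ is increasing, with $\Phi(x)+\Phi(-x)=1$. On $[-2R,2R]$ it satisfies $\Phi\ge p_0>0$ and $|(\log\Phi)'|,|(\log\Phi)''|\le\xi$. The original analysis uses the same regularity, and the sigmoid is an example. Each user supplies $n$ comparisons ($N_p$ in the notation of \citealp{liu2025}), with $(\tau_0,\tau_1)\sim\mu_0\otimes\mu_1$ and $o\sim p_i^\star(\cdot\mid\tau_0,\tau_1)$. All comparisons are independent.

\section{Algorithm and Analysis}

\subsection{Algorithm: \texttt{P-ShareLoRA}}

Denote the $j$-th comparison of user $i$ by $(o^{ij},\tau_0^{ij},\tau_1^{ij})$, and set
\[
\ell_i(X)=\frac1n\sum_{j=1}^n\log\frac{p_i^\star(o^{ij}\mid\tau_0^{ij},\tau_1^{ij})}{p_{i,X}(o^{ij}\mid\tau_0^{ij},\tau_1^{ij})},
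\qquad
\ell(\Delta)=\sum_{i=1}^N\ell_i(\Delta_i).
\]
Thus $\ell_i(\Ds_i)=0$, and minimizing $\ell$ is the same as maximizing the likelihood. Given a radius $\zeta\ge0$, the algorithm takes any minimizer $\Dh$ of $\ell$ over $\Sc$. For each user it returns a policy $\hat\pi_i\in\Pi$ that maximizes
\begin{equation}\label{eq:pess}
\hat V_i(\pi)=\min_{\|X-\Dh_i\|\le\zeta}\Bigl(J(\pi;r_{i,X})-\E_{\tau\sim\mu_{i,\mathrm{ref}}}[r_{i,X}(\tau)]\Bigr),
\end{equation}
where $\mu_{i,\mathrm{ref}}$ is a reference distribution. The pseudocode of \citet{liu2025} squares the norm in \eqref{eq:pess}, whereas their proof calibrates and uses $\zeta$ as the radius. We follow their proof. Remark~\ref{rem:radius} shows that this reading is the correct one.

\subsection{Definitions and Assumptions}

\begin{definition}[Diversity Metrics]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Ds$, with $\sigma_k>0$. Set
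\[
\nu=\frac{\sigma_k^2}{N},\qquad b_i=\|\Ds_i-\Dd_i\|^2,\qquad \tail=\sum_{j>k}\sigma_j^2=\sum_{i=1}^Nb_i .
\]
\end{definition}

\begin{definition}[Bracketing Number]
An $\epsilon$-bracket is a pair of maps $g_1\le g_2$ from trajectory pairs to $\R^{2N}$ with $\|g_2-g_1\|_1\le\epsilon$ everywhere. It contains $\Delta$ if $g_1\le(p_{i,\Delta_i})_{i\in[N]}\le g_2$ everywhere. We write $\Nc$ for the least number of $\frac1{Nn}$-brackets that cover $\Sc$.
\end{definition}

\begin{assumption}[Identifiability]\label{as:id}
There is $\alpha>0$ such that, for every user $i$ and every $X$ with $\rank(X)\le k$ and $\|X\|\le B$,
\[
\E_{\mu_0,\mu_1}\bigl\|p_{i,X}(\cdot\mid\tau_0,\tau_1)-p_i^\star(\cdot\mid\tau_0,\tau_1)\bigr\|_1^2\ \ge\ 8\alpha\,\|X-\Ds_i\|^2 .
\]
\end{assumption}

\begin{remark}
The original proof uses this inequality too. Summed over users, it is the first display in the proofs of the last lemma of Appendix~A.2 and the second lemma of Appendix~C of \citet{liu2025}. Fixing all users but one at their true parameters gives the form above. It is attributed there to the mean value theorem, but Proposition~\ref{prop:counter} shows that it has to be assumed.

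For linear rewards it holds with $\alpha=c^2\lambda/2$ if $\Phi'\ge c$ on $[-2R,2R]$ and the feature differences have second moment matrix at least $\lambda I$. In a concrete model $\alpha$ may decrease with the dimension. This affects the original constants as well as ours.
\end{remark}

\subsection{Main Results}\label{sec:results}

Throughout, $a\lesssim b$ means $a\le Cb$ for a constant $C$ that depends only on $L_1,L_2,B,R,p_0,\xi$ and $\alpha$. For $\delta\in(0,1]$, define
\[
\omega^2=\frac{\log(\Nc/\delta)}{Nn\nu}+\frac1\nu\sqrt{\frac{\tail}{N}},
\qquad
\varepsilon_i^2=\omega^2+\frac{kd_2+\log(N/\delta)}{n}+b_i .
\]
Let $\Ph$ be a rank-$k$ orthogonal projector with $\Ph\Dh=\Dh$. We begin with the principal angle distance $\dist(\Ph,P)=\|\Ph-P\|/\sqrt2$ between the learned and the true subspace.

\begin{theorem}[Closeness of the Subspaces]\label{thm:sub}
Under Assumptions~\ref{as:smooth} and~\ref{as:id}, if $\Nc/\delta\ge2$, then $\dist(\Ph,P)\lesssim\omega$ with probability at least $1-\delta$.
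\end{theorem}

Next comes the main theorem.

\begin{theorem}[Individual Expected Value Function Gap]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:id} hold, and let $n\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all users $i$ and all targets $\pi_{i,\mathrm{tar}}\in\Pi$,
\[
\|\Dh_i-\Ds_i\|\lesssim\varepsilon_i
\qquad\text{and}\qquad
J(\pi_{i,\mathrm{tar}};r_i^\star)-J(\hat\pi_i;r_i^\star)\lesssim\varepsilon_i+\zeta .
\]
In particular, for the choice $\zeta\lesssim\min_j\varepsilon_j$ of \citet{liu2025},
\[
J(\pi_{i,\mathrm{tar}};r_i^\star)-J(\hat\pi_i;r_i^\star)\lesssim
\sqrt{\frac{\log(\Nc/\delta)}{Nn\nu}+\frac{kd_2+\log(N/\delta)}{n}+\frac1\nu\sqrt{\frac{\tail}{N}}+b_i}\,.
\]
\end{theorem}

\noindent\textbf{Proof Sketch.}
Replacing the block $\Dh_i$ by $\Ph\Dd_i$ preserves feasibility, so $\Dh_i$ has no larger loss than a matrix close to the truth. Next, we project $\Dh_i$ by $P$ and round its $kd_2$ coordinates. By Theorem~\ref{thm:sub} this is a short move, so the resulting grid point also has small loss. The grid does not depend on the data, and a likelihood bound places all its points of small loss near $\Ds_i$. Hence $\Dh_i$ is near $\Ds_i$ as well, and Lipschitz continuity bounds the value gap. The complete proof is in Appendices~\ref{app:pre}, \ref{app:sub} and~\ref{app:main}.

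\begin{corollary}[Averaged Expected Value Function Gap]\label{cor:avg}
On the event of Theorem~\ref{thm:main}, if $\zeta\lesssim\min_j\varepsilon_j$, then
\[
\frac1N\sum_{i=1}^N\bigl(J(\pi_{i,\mathrm{tar}};r_i^\star)-J(\hat\pi_i;r_i^\star)\bigr)\lesssim\sqrt{\omega^2+\frac{kd_2+\log(N/\delta)}{n}}\,.
\]
\end{corollary}

Finally, we return to the hypotheses. In place of Assumption~\ref{as:id}, the original statement lists \emph{uniform concentration}. This asks that, for large samples and with high probability, the empirical mean of $(r(\tau_0)-r(\tau_1)-r'(\tau_0)+r'(\tau_1))^2$ lie between $0.9$ and $1.1$ times its expectation for all $r,r'$ in the class. That condition does not suffice, even when the data cover the target policy.

\begin{proposition}[Failure without Identifiability]\label{prop:counter}
There are two instances of the model of Section~\ref{sec:setup}, differing only in the true parameter, with the following properties. Both satisfy Assumption~\ref{as:smooth} and uniform concentration, the target policy has density at most $2$ with respect to $\mu_0=\mu_1=\mu_{1,\mathrm{ref}}$, and $\varepsilon_1\to0$ as $n\to\infty$ for fixed $\delta$. Yet for every choice of $\zeta$, every tie-breaking rule and all large $n$, on one of the two instances the value gap exceeds $1/2$ with probability at least $1/3$.
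\end{proposition}

\section{Conclusion}

The individual guarantee for \texttt{P-ShareLoRA} follows from one likelihood inequality, applied first to all users and then to a grid for each user. Projection and rounding connect the two applications without sample splitting or any analysis of empirical Gram matrices. The proof also shows that the guarantee rests on identifiability rather than on uniform concentration.

\begin{thebibliography}{99}\small

\bibitem[Barron and Cover(1991)]{barron1991}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4), 1991.

\bibitem[Brinda and Klusowski(2018)]{brinda2018}
W.~D. Brinda and J.~M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087, 2018.

\bibitem[Du et~al.(2021)]{du2021}
S.~S. Du, W.~Hu, S.~M. Kakade, J.~D. Lee, and Q.~Lei. Few-shot learning via learning the representation, provably. In \emph{ICLR}, 2021.

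\bibitem[Duan and Wang(2023)]{duan2023}
Y.~Duan and K.~Wang. Adaptive and robust multi-task learning. \emph{Annals of Statistics}, 51(5), 2023.

\bibitem[Hu et~al.(2022)]{hu2022}
E.~J. Hu et~al. LoRA: Low-rank adaptation of large language models. In \emph{ICLR}, 2022.

\bibitem[Kang(2026)]{kang2026}
E.~H. Kang. Personalized alignment revisited: The necessity and sufficiency of user diversity. arXiv:2605.09119, 2026.

\bibitem[Liu et~al.(2025)]{liu2025}
R.~Liu, P.~Wang, D.~Li, C.~Shen, and J.~Yang. A shared low-rank adaptation approach to personalized RLHF. In \emph{AISTATS}, PMLR 258:1405--1413, 2025. Section numbers refer to arXiv:2503.19201.

\bibitem[Ouyang et~al.(2022)]{ouyang2022}
L.~Ouyang et~al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.

\bibitem[Park et~al.(2024)]{park2024}
C.~Park, M.~Liu, D.~Kong, K.~Zhang, and A.~Ozdaglar. RLHF from heterogeneous feedback via personalization and preference aggregation. arXiv:2405.00254, 2024.

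\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4):1679--1706, 1994.

\bibitem[Tian et~al.(2025)]{tian2025}
Y.~Tian, Y.~Gu, and Y.~Feng. Learning from similar linear representations: Adaptivity, minimaxity, and robustness. \emph{Journal of Machine Learning Research}, 26, 2025.

\bibitem[Tripuraneni et~al.(2021)]{tripuraneni2021}
N.~Tripuraneni, C.~Jin, and M.~I. Jordan. Provable meta-learning of linear representations. In \emph{ICML}, 2021.

\bibitem[Zhan et~al.(2023)]{zhan2023}
W.~Zhan, M.~Uehara, N.~Kallus, J.~D. Lee, and W.~Sun. Provable offline preference-based reinforcement learning. arXiv:2305.14816, 2023.

\bibitem[Zhang(2006)]{zhang2006}
T.~Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5), 2006.

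\bibitem[Zhong et~al.(2024)]{zhong2024}
H.~Zhong et~al. Provable multi-party reinforcement learning with diverse human feedback. arXiv:2403.05006, 2024.

\bibitem[Zhu et~al.(2023)]{zhu2023}
B.~Zhu, M.~I. Jordan, and J.~Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. In \emph{ICML}, 2023.

\end{thebibliography}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary Materials}\end{center}

\section{Preliminary Lemmas}\label{app:pre}

The first lemma says that, among candidates fixed in advance, a small loss forces a small error.

\begin{lemma}\label{lem:lik}
Let $\Lambda\subset\Sc$ be finite, nonempty and deterministic, and let $Z=\sum_{X\in\Lambda}e^{-n\alpha\|X-\Ds\|^2/2}$. With probability at least $1-\eta$,
\[
\alpha\|X-\Ds\|^2\le\ell(X)+\frac2n\log\frac Z\eta\qquad\text{for all }X\in\Lambda .
\]
The same holds with $(\ell_i,\Ds_i)$ in place of $(\ell,\Ds)$ if $\Lambda$ consists of $d_1\times d_2$ matrices of rank at most $k$ and norm at most $B$.
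\end{lemma}

\begin{proof}
For probability vectors $p,q$, the Cauchy--Schwarz inequality gives
\[
\|p-q\|_1^2\le4\sum_o\bigl(\sqrt{p(o)}-\sqrt{q(o)}\bigr)^2=8\Bigl(1-\sum_o\sqrt{p(o)q(o)}\Bigr).
\]
By independence and Assumption~\ref{as:id}, each $X\in\Lambda$ therefore satisfies
\[
\E\,e^{-n\ell(X)/2}=\prod_i\Bigl(\E_{\mu_0,\mu_1}\sum_o\sqrt{p_{i,X_i}\,p_i^\star}\Bigr)^n\le e^{-n\alpha\|X-\Ds\|^2}.
\]
Hence $\sum_{X\in\Lambda}\exp\bigl(\frac n2[\alpha\|X-\Ds\|^2-\ell(X)]\bigr)$ has mean at most $Z$. By Markov's inequality, with probability at least $1-\eta$ this sum, and so each of its terms, is at most $Z/\eta$. The last assertion is the case of one user.
\end{proof}

The second lemma bounds the cost of moving a parameter. Put $G=2\xi L_1$ and $\beta=\xi(4L_1^2+2L_2)$, and let $s_i=\|\nabla\ell_i(\Ds_i)\|$.

\begin{lemma}\label{lem:smooth}
The function $\ell_i$ is $G$-Lipschitz on $K_i$, and for all $A,A'\in K_i$,
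\begin{equation}\label{eq:move}
\ell_i(A')\le\ell_i(A)+\bigl(s_i+\beta\|A-\Ds_i\|\bigr)\|A'-A\|+\tfrac\beta2\|A'-A\|^2 .
\end{equation}
Moreover, $s_i\le G\sqrt{2\log(2/\eta)/n}$ with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
By the chain rule, $X\mapsto\log p_{i,X}(o\mid\tau_0,\tau_1)$ has gradient of norm at most $G$ and Hessian of operator norm at most $\beta$ on the convex set $K_i$. This gives the first two claims. At $\Ds_i$ the gradient has mean zero, because $\sum_o\nabla p_{i,X}(o\mid\tau_0,\tau_1)=0$. The last claim is then Hoeffding's inequality in Euclidean space \citep[Theorem~3.5]{pinelis1994}: the average of $n$ independent centered vectors of norm at most $G$ has norm exceeding $t$ with probability at most $2e^{-nt^2/(2G^2)}$.
\end{proof}

\section{Deferred Proofs in Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:sub}}\label{app:sub}

Cover $\Sc$ by $\Nc$ brackets. The points of $\Sc$ in each bracket form a compact set. Choose from each a point farthest from $\Ds$, and apply Lemma~\ref{lem:lik} to the chosen points, with $\eta=\delta$ and $Z\le\Nc$.

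Let $X$ be the point chosen from a bracket containing $\Dh$. The label probabilities under $X$ and $\Dh$ are at least $p_0$ and differ by at most $1/(Nn)$, so $\ell(X)\le\ell(\Dh)+1/(p_0n)$. Since $\Dd\in\Sc$, we also have $\ell(\Dh)\le\ell(\Dd)\le G\sum_i\sqrt{b_i}\le G\sqrt{N\tail}$. Therefore
\begin{equation}\label{eq:total}
\alpha\|\Dh-\Ds\|^2\le\alpha\|X-\Ds\|^2\le G\sqrt{N\tail}+\frac{p_0^{-1}+2\log(\Nc/\delta)}{n}\lesssim N\nu\,\omega^2 .
\end{equation}
Finally, $\Ds(\Ds)^\top\succeq\sigma_k^2P$ and $(I-\Ph)\Dh=0$ give
\[
N\nu\dist^2(\Ph,P)=\sigma_k^2\tr\bigl((I-\Ph)P\bigr)\le\|(I-\Ph)\Ds\|^2\le\|\Ds-\Dh\|^2 .
\]
Together with \eqref{eq:total}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\rho_i=\|\Dh_i-\Ds_i\|$. We may assume $\Nc\ge2$.\footnote{If $\Nc=1$, then $\Dh$ and $\Dd$ share a bracket. Since $\sum_o\|\nabla p_{i,X}\|\le G$, we get $\|p_{i,\Dh_i}-p_i^\star\|_1\le1/n+G\sqrt{b_i}$ for every trajectory pair. Assumption~\ref{as:id} then gives $\rho_i\lesssim\varepsilon_i$, and only Step~3 is needed.}

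\medskip\noindent\textbf{Step 1: Fixing a grid in the true subspace.}
Let $h=\sqrt{2/(\alpha n)}$ and
\[
\Lambda=\bigl\{UW:\ W\in h\Z^{k\times d_2},\ \|W\|\le B\bigr\}.
\]
Since $\|UW-\Ds_i\|\ge\|W-U^\top\Ds_i\|$, the sum $Z$ of Lemma~\ref{lem:lik} for user $i$ is bounded by a product over the entries of $W$:
\[
Z\le\Bigl(\sup_{t\in\R}\sum_{z\in\Z}e^{-(z-t)^2}\Bigr)^{kd_2}\le\Bigl(1+\int_\R e^{-x^2}dx\Bigr)^{kd_2}\le3^{kd_2}.
\]
Apply Theorem~\ref{thm:sub} with $\delta/3$, noting that $\log(3\Nc/\delta)\le3\log(\Nc/\delta)$. Apply Lemmas~\ref{lem:lik} and~\ref{lem:smooth} to each user with $\eta=\delta/(3N)$. With probability at least $1-\delta$, for all $i\in[N]$ and all $X\in\Lambda$,
\begin{equation}\label{eq:event}
\|\Ph-P\|\lesssim\varepsilon_i,\qquad s_i\lesssim\varepsilon_i,\qquad
\alpha\|X-\Ds_i\|^2-\ell_i(X)\lesssim\varepsilon_i^2 .
\end{equation}
The rest of the proof is deterministic on this event.

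\medskip\noindent\textbf{Step 2: Projecting and rounding.}
Let $Y=\Ph\Dd_i$. Let $X=UW$, where $W$ is obtained by rounding each entry of $U^\top\Dh_i$ toward zero to a multiple of $h$. Projection and rounding toward zero do not increase norms, so $\|Y\|\le B$ and $X\in\Lambda$. Since $P\Dd_i=\Dd_i$ and $\Ph\Dh_i=\Dh_i$,
\[
\|Y-\Ds_i\|\le B\|\Ph-P\|+\sqrt{b_i}\lesssim\varepsilon_i,
\qquad
\|X-\Dh_i\|\le B\|\Ph-P\|+h\sqrt{kd_2}\lesssim\varepsilon_i .
\]
Replacing the $i$-th block of $\Dh$ by $Y$ keeps all columns in the range of $\Ph$, so the new matrix lies in $\Sc$. The optimality of $\Dh$, followed by \eqref{eq:move} from $\Ds_i$ to $Y$, gives
\[
\ell_i(\Dh_i)\le\ell_i(Y)\lesssim\varepsilon_i^2 .
\]
Using \eqref{eq:move} again, from $\Dh_i$ to $X$, we get $\ell_i(X)\lesssim\varepsilon_i^2+\varepsilon_i\rho_i$. The last bound in \eqref{eq:event} now yields
\[
\rho_i^2\le2\|X-\Ds_i\|^2+2\|X-\Dh_i\|^2\lesssim\varepsilon_i^2+\varepsilon_i\rho_i ,
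\]
and hence $\rho_i\lesssim\varepsilon_i$.

\medskip\noindent\textbf{Step 3: Passing to the policy.}
Let $V_i(\pi)=J(\pi;r_i^\star)-\E_{\tau\sim\mu_{i,\mathrm{ref}}}[r_i^\star(\tau)]$. Every reward in the minimum \eqref{eq:pess} is uniformly within $L_1(\rho_i+\zeta)$ of $r_i^\star$, so $|\hat V_i-V_i|\le2L_1(\rho_i+\zeta)$ on $\Pi$. Since $\hat\pi_i$ maximizes $\hat V_i$,
\[
J(\pi_{i,\mathrm{tar}};r_i^\star)-J(\hat\pi_i;r_i^\star)=V_i(\pi_{i,\mathrm{tar}})-V_i(\hat\pi_i)\le4L_1(\rho_i+\zeta)\lesssim\varepsilon_i+\zeta .
\]
This proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:avg}}

By Jensen's inequality, the average of the individual bounds is at most the claimed bound with an extra term $\frac1N\sum_ib_i=\tail/N$ under the root. Note that $\nu\le\|\Dd\|^2/N\le B^2$. If $\tail\le N$, the extra term is at most $\sqrt{\tail/N}\le B^2\omega^2$. Otherwise $\omega\ge1/B$, and the claim holds because every gap is at most $2R$. \qed

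\subsection{Proof of Proposition~\ref{prop:counter}}

Take $N=k=d_1=d_2=1$, zero initialization, $B=3/2$ and the sigmoid link. There is one state and one step, and the four actions $a_1,\dots,a_4$ have rewards
\[
\cos\theta,\qquad-\cos\theta,\qquad\sin\theta,\qquad-\sin\theta .
\]
Let $\Pi$ contain all policies, let $\mu_0=\mu_1=\mu_{1,\mathrm{ref}}$ be uniform on $\{a_1,a_2\}$, and let the target play $a_1$. The two instances are $\theta^\star=\pm1$. They generate the same distribution of data, and in both the target has value $\cos1>1/2$.

Assumption~\ref{as:smooth} holds with $L_1=L_2=1$. The squared discrepancy between parameters $\theta$ and $\theta'$ is $4(\cos\theta-\cos\theta')^2\,\mathbf 1\{\tau_0\ne\tau_1\}$, so uniform concentration follows from the law of large numbers for one indicator. Both instances have $\nu=1$, $\tail=b_1=0$ and $\Nc=O(n)$, so they share the same $\varepsilon_1$, which tends to zero. In a comparison of $a_1$ with $a_2$, the former wins with probability $\Phi(2\cos\theta)$. This is strictly decreasing in $|\theta|\le3/2$, so the maximum likelihood estimate satisfies $|\hat\theta|\to1$ in probability.

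Represent a policy by $v=(\pi(a_1)-\pi(a_2),\,\pi(a_3)-\pi(a_4))$, which ranges over the unit $\ell_1$ ball. Its value is $v_1\cos\theta+v_2\sin\theta$, and the reference value is zero. If $\gamma$ is the angle between $v$ and $u=(\cos\hat\theta,\sin\hat\theta)$, then \eqref{eq:pess} equals $\|v\|\min_{|x|\le\zeta}\cos(\gamma+x)$.

At a maximizer $v\ne0$ this quantity is nonnegative, because $v=0$ is feasible. So $\gamma+\zeta$ is at most a right angle, and a feasible vector of the same length with smaller $\gamma$ would be strictly better. Thus neither a sign change nor a swap of the coordinates of $v$ can increase $\langle v,u\rangle$. When $\hat\theta$ is near $1$ we have $u_2>u_1>0$, which forces $v_2\ge v_1\ge0$. Under $\theta^\star=-1$, every maximizer, including $v=0$, then has value $v_1\cos1-v_2\sin1\le0$.

By symmetry, the value is also at most zero when $\hat\theta$ is near $-1$ and $\theta^\star=1$. The law of $\hat\theta$ is the same in both instances, so the two probabilities of a gap above $1/2$ sum to at least $1-o(1)$. \qed

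\begin{remark}[The Radius]\label{rem:radius}
The term $\zeta$ in Theorem~\ref{thm:main} cannot be removed, even in an identifiable model. In the scalar setting above, take instead $B=2$ and two actions with rewards $0$ and $\theta-1$. They are always compared with each other, and the first is the reference. Let $\theta^\star=1+\zeta/2$, where $\zeta\le1$ and $\zeta\sqrt n\to\infty$. Then $\hat\theta=\theta^\star+O_P(n^{-1/2})$, so with probability tending to one $\hat\theta-\zeta<1$. The algorithm then plays the first action and loses $\zeta/2$. Here $\varepsilon_1\to0$, so a \emph{squared} radius of order $\varepsilon_1$ would violate the final bound of Theorem~\ref{thm:main}.
\end{remark}

\end{document}
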